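# The Price of Variance Adaptivity in Offline Distributionally Robust Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest guarantees for offline distributionally robust linear Markov decision processes (MDPs) with total variation uncertainty bound the sub-optimality gap by a variance-weighted benchmark, but only after a long burn-in. We study the factor by which every algorithm must miss this benchmark at a given sample size. For $K$ trajectories, horizon $H$, feature coverage $\kappa$ and uncertainty level $\rho$, let $n=\kappa K$, $L=\min\{H,1/\rho\}$ and $A=1+Ln^{-1/4}$. In bounded feature dimension, we show that the factor is
$$\min\Big\{L,\ A^2,\ A\Big(1+\frac1{\rho\sqrt n}\Big)\Big\}$$
up to logarithms. Robustness can therefore reduce the factor to its square root. This gain disappears in high dimension: when the dimension is a large polynomial in $H$, a recursive construction forces a factor of nearly $\min\{L,A^2\}$ for every $\rho\le1/2$. This almost matches a dimension-free upper bound.

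## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses logged trajectories from one environment to find a policy that performs well in all nearby environments. With linear features of dimension $d$, this is possible without visiting every state.

The sharpest known guarantees are instance-dependent. Wang, Shi and Chi (2024) and Liu and Xu (2024) weight each sample by the inverse variance of the optimal value function. They bound the sub-optimality gap by $\widetilde O(\sqrt d)$ times a benchmark that is small when these variances are small.

Both results need many samples before they apply. Wang et al. require $\sqrt d\ge H$ and $K\gtrsim H^4/\kappa^2+dH^6/\kappa+1/d^{\rm b}_{\min}$, where $d^{\rm b}_{\min}$ is the smallest positive behavior occupancy. They leave lower bounds across uncertainty levels open. The lower bound of Liu and Xu has the order of the benchmark itself, so it does not say whether any burn-in is needed. This leads to the question:

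> *How close can an algorithm come to the variance-weighted benchmark, at each sample size and uncertainty level?*

### 1.1 Main contribution

We call the best achievable ratio between the gap and the benchmark the *price* of variance adaptivity. Write
$$\Psi=\min\Big\{L,\ A^2,\ A\Big(1+\frac1{\rho\sqrt n}\Big)\Big\}.$$

- We prove that the price is $\Omega(\Psi)$, already with three states and six features (Theorem 1).
- We attain $\widetilde O(\Psi)$ in bounded dimension, and $\widetilde O(\min\{L,A^2\})$ in every dimension (Theorem 2). In bounded dimension the price has up to five phases in $n$, and their pattern changes at $\rho=H^{-2}$ and $\rho=H^{-3/2}$ (Table 2).
- We show that the dependence on dimension is real. In high dimension the price is nearly $\min\{L,A^2\}$ for every $\rho\le1/2$ (Theorem 3).

For example, let $n=H^2$. Without robustness, the price is about $H$ in every dimension $d\ge6$. With $\rho=1/H$, it is about $\sqrt H$ in bounded dimension and almost $H$ in high dimension.

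| Result | Price | Range |
|---|---|---|
| Wang et al. (2024) | $\lesssim\sqrt d$ | $\sqrt d\ge H$, burn-in above |
| Liu and Xu (2024) | between $1$ and $\sqrt d$ | after a polynomial burn-in |
| Theorem 1 | $\gtrsim\Psi$ | $n\ge1$, $d\ge6$ |
| Theorem 2 | $\lesssim\min\{L,A^2,d^{5/4}\Psi\}$ | $n\gtrsim1$ |
| Theorem 3 | $\gtrsim\min\{L,A^2\}^{1-1/k}$ | $n\ge1$, $d\ge H^{C_k}$ |

*Table 1: Bounds up to logarithmic factors. The theorems give the full conditions.*

### 1.2 Related works

**Variance-aware offline RL.** Pessimistic value iteration for linear MDPs is due to Jin et al. (2021). Yin et al. (2022) and Xiong et al. (2023) added variance weights, the latter with burn-in $\widetilde O(d^2H^6/\kappa)$. We use their two-moment variance estimator and Xiong et al.'s idea of comparing with a reference function. Yin and Wang (2021) give variance-dependent tabular bounds. Zamir et al. (2026) prove burn-in lower bounds for online tabular learning.

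**Robust RL with linear features.** The two 2024 papers above are the closest to this one. The total variation (TV) dual goes back to Iyengar (2005). The effective horizon $1/\rho$ appears in Shi et al. (2023) and Liu and Xu (2024). Our second algorithm uses pessimism over a confidence set of models, as do Blanchet et al. (2023). Subsampling against temporal dependence comes from Li et al. (2024) and Wang et al. (2024). Our version balances features, in the spirit of Deville and Tillé (2004), and its analysis uses the $L_1$ embedding argument of Talagrand (1990).

**Lower bound techniques.** Theorem 1 uses Assouad's method on pairs of steps. Theorem 3 alternates two known devices: moment matching (Lepski et al., 1999; Cai and Low, 2011) and hiding a random subset of states (Foster et al., 2022). Its new ingredient is a "ladder" of factors, which converts a small hidden value gap into a larger one while keeping the benchmark small.

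**Notation.** $\mathbf 1_i$ is the $i$-th basis vector, $\|x\|_M^2=x^\top Mx$, and $\mu f$ is the integral of $f$ under $\mu$. The point mass at $s$ is $\delta_s$. Positive universal constants $c,C$ may change between lines. We set $1/0=\infty$ and $\gamma=1-\rho$.

## 2 Problem Setup

**Robust linear MDPs.** The state and action spaces are finite, of arbitrary size. A known map $\phi(s,a)$ takes values in the probability simplex of $\mathbb R^d$. The deterministic rewards and nominal transitions are
$$r_h=\phi^\top\theta_h\in[0,1],\qquad P^0_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i},$$
where the *factors* $\mu_{h,i}$ are probability distributions. The uncertainty set $\mathcal P^\rho$ lets each factor move by at most $\rho\in[0,1]$ in TV distance.

For a possibly randomized Markov policy $\pi$, let $V_h^\pi$ be its worst-case value over $\mathcal P^\rho$. Let $\pi^\star$ be a deterministic policy that is optimal at every state and step, with value $V_h^\star$. Our results hold for every such choice. With initial distribution $\zeta$, put $\mathrm{SubOpt}(\pi)=\zeta(V_1^\star-V_1^\pi)$.

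**Offline data.** The learner sees $K$ independent nominal trajectories of an unknown Markov behavior policy, whose occupancies are $d_h^{\rm b}$.

**Assumption 1 (Full feature coverage).** $\mathbb E_{d_h^{\rm b}}[\phi\phi^\top]\succeq\kappa I$ for every $h$.

**Variance-weighted benchmarks.** Define
$$\Sigma_h^\star=K\,\mathbb E_{d_h^{\rm b}}\Big[\frac{\phi\phi^\top}{\max\{1,\mathrm{Var}_{P_h^0}V_{h+1}^\star\}}\Big],\qquad b_{h,i}=\|\mathbf 1_i\|_{(\Sigma_h^\star)^{-1}},$$
$$\Phi=\max_{P\in\mathcal P^\rho}\sum_{h,i}\mathbb E_{\pi^\star,P}[\phi_i(s_h,a_h)]\,b_{h,i},\qquad \overline\Phi=\sum_{h,i}\max_{P\in\mathcal P^\rho}\mathbb E_{\pi^\star,P}[\phi_i(s_h,a_h)]\,b_{h,i}.$$
These are the population forms of the benchmarks of Liu and Xu ($\Phi$) and of Wang et al. ($\overline\Phi$). Adding the ridge $H^{-2}I$ to $\Sigma^\star_h$ changes them only by a constant factor when $n\ge1$.

**Learning goal.** Fix $(d,H,\rho,\kappa,K)$. The price $R$ is the infimum of the numbers $t$ such that some algorithm satisfies $\mathbb P(\mathrm{SubOpt}(\widehat\pi)\le t\Phi)\ge0.95$ on every instance obeying Assumption 1. Define $\overline R$ in the same way from $\overline\Phi$. Since $\Phi\le\overline\Phi$, we have $\overline R\le R$.

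## 3 Lower Bound and Matching Guarantees

### 3.1 A tail form of the robust Bellman operator

Let $\tau_\mu(f)$ and $\bar\tau_\mu(f)$ be the minimum and maximum of $\nu f$ over measures $0\le\nu\le\mu$ of mass $\gamma$. For $f$ with values in $[0,\infty)$, keeping the lowest or highest mass gives
$$\tau_\mu(f)=\max_{\alpha\ge0}\{\mu(f\wedge\alpha)-\rho\alpha\},\qquad \bar\tau_\mu(f)=\int_0^\infty\min\{\gamma,\mu(f>t)\}\,dt.\tag{1}$$
Also $\tau_\mu(f)-\tau_\mu(f')\le\bar\tau_\mu(f-f')$. We write $\tau_{h,i}$ and $\bar\tau_{h,i}$ when $\mu=\mu_{h,i}$.

Starting from zero at step $H+1$, define
$$W_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}\Big[r_h(s,a)+\sum_i\phi_i(s,a)\tau_{h,i}(W_{h+1}^\pi)\Big],$$
$$G_h(s)=\sum_i\phi_i(s,\pi_h^\star(s))\big[b_{h,i}+\bar\tau_{h,i}(G_{h+1})\big].$$
Define $W^\star$ like $W^\pi$, with a maximum over actions. Then $0\le W_h^\pi\le W_h^\star\le\ell_h:=\sum_{t=0}^{H-h}\gamma^t\le L$.

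**Lemma 1.** $V_h^\star-W_h^\star$ is constant over states, and the two recursions have the same maximizing actions. Moreover,
$$\zeta(W_1^\star-W_1^\pi)\le\mathrm{SubOpt}(\pi)\le\zeta(W_1^\star-W_1^\pi)+\rho\sum_{h\ge2}\|W_h^\star-W_h^\pi\|_\infty,\tag{2}$$
$$\Phi=\zeta G_1+\rho\sum_{h\ge2}\|G_h\|_\infty.\tag{3}$$

### 3.2 A lower bound across uncertainty levels

**Theorem 1.** Let $d\ge6$, $H\ge8$, $\rho\le1/2$, $\kappa\le c/\max\{d,L,(H/L)^2\}$ and $K\ge\max\{1/\kappa,H^2\}$. Then $R\ge\overline R\ge c\Psi$.

The proof is in Appendix B. It combines two obstacles. First, an action can look safe on the low-variance samples while hiding a rare failure. This costs a factor $A$. Second, the learner can drift into a state whose optimal value is high but where the first obstacle applies. The variance of $V^\star$ does not register this drift. The benchmark pays for that state only as often as the adversary can reach it, which explains the term involving $\rho$.

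### 3.3 Two pessimistic algorithms

Both algorithms first extract datasets $\mathcal D_h$ of $2N$ transitions, with $N=\lfloor K/32\rfloor$, as in Appendix A.3. Each $\mathcal D_h$ is split into halves $\mathcal I$ and $\mathcal J$. Put $\Lambda=\sum_{\mathcal I}\phi\phi^\top$. When $\Lambda$ is invertible the data determine $r_h$ exactly, so we treat rewards as known.

For $f$ with values in $[0,L]$ and a parameter $\xi\ge1$, compute
$$\eta=\sqrt\xi\max_i\|\mathbf 1_i\|_{\Lambda^{-1}},\qquad m_j=\Lambda^{-1}\sum_{\mathcal I}\phi f(s')^j\quad(j=1,2),$$
$$\widehat\sigma^2=\mathrm{clip}_{[0,L^2]}\big(\phi^\top m_2-\mathrm{clip}_{[0,L]}(\phi^\top m_1)^2\big)+3L^2\eta,\qquad \widehat\Sigma=\sum_{\mathcal J}\frac{\phi\phi^\top}{\widehat\sigma^2},$$
$$z_i(f,\alpha)=\mathbf 1_i^\top\widehat\Sigma^{-1}\sum_{\mathcal J}\frac{\phi\,(f(s')\wedge\alpha)}{\widehat\sigma^2},\qquad\Gamma_i(f)=4\sqrt\xi\,\|\mathbf 1_i\|_{\widehat\Sigma^{-1}}.$$

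Set $\widehat W_{H+1}=0$ and $\widehat W_h(s)=\max_a\{r_h(s,a)+\phi(s,a)^\top q_h\}$, and let $\widehat\pi$ be greedy. With $\iota=\log(4dHK/\delta)$, the vector $q_h$ is chosen by one of two rules. We set $q_h=0$ if the rule is undefined.

**Rule 1 (penalty).** Take $\xi=\iota$ and
$$q_{h,i}=\mathrm{clip}_{[0,\gamma\ell_{h+1}]}\Big(\max_{\alpha\in[0,L]}\{z_i(\widehat W_{h+1},\alpha)-\rho\alpha\}-\Gamma_i(\widehat W_{h+1})\Big).$$

**Rule 2 (confidence set).** Take $\xi=(d+2)\iota$ and $\epsilon=K^{-1/2}$.

1. Let $\mathcal F$ consist of the functions $L\wedge\max_a\{r_{h+1}+\phi^\top w\}$ with $w\in([0,L]\cap\epsilon\mathbb Z)^d$. For $h=H$, let $\mathcal F=\{0\}$.
2. Form $\mathcal F'$ by adding to $\mathcal F$ the functions $L\cdot\mathbb I\{f-\widehat W_{h+1}>t\}$, for $f\in\mathcal F$ and $t\in[0,L]\cap\epsilon\mathbb Z$.
3. Let $q_{h,i}$ be the minimum of $\tau_\nu(\widehat W_{h+1})$ over probability distributions $\nu$ satisfying $|\nu(f\wedge\alpha)-z_i(f,\alpha)|\le\Gamma_i(f)$ for all $f\in\mathcal F'$ and $\alpha\in[0,L]$.

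Rule 2 establishes statistical achievability and is not computationally efficient.

**Theorem 2.** Suppose Assumption 1 holds. Each statement below holds with probability at least $1-\delta$.

- If $n\ge C\iota$, Rule 1 gives $\mathrm{SubOpt}(\widehat\pi)\le C\iota\min\{L,A^2\}\,\Phi$.
- If $n\ge Cd\iota$ and $\rho>0$, Rule 2 gives $\mathrm{SubOpt}(\widehat\pi)\le C(d\iota)^{5/4}A\big(1+\frac1{\rho\sqrt n}\big)\Phi$.

Consequently, for $\delta=1/20$ and $n\ge C\iota$, we have $R\le C\min\{\iota L,\ \iota A^2,\ (d\iota)^{5/4}\Psi\}$.

The proof is in Appendix C.

### 3.4 The case of bounded dimension

**Corollary 1.** Under the conditions of Theorem 1, with $d=O(1)$ and $n\ge C\iota$, both $R$ and $\overline R$ are $\widetilde\Theta(\Psi)$.

| Price | $\rho\le H^{-2}$ | $H^{-2}\le\rho\le H^{-3/2}$ | $H^{-3/2}\le\rho\le1/2$ |
|---|---|---|---|
| $L$ | up to $H^2$ | up to $H^2$ | up to $\rho^{-4/3}$ |
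| $L^2/n^{1/2}$ | up to $H^4$ | up to $(\rho H)^{-4}$ | absent |
| $L/(\rho n^{3/4})$ | absent | up to $\rho^{-2}$ | up to $\rho^{-2}$ |
| $L/n^{1/4}$ | absent | up to $H^4$ | up to $L^4$ |
| $1$ | afterwards | afterwards | afterwards |

*Table 2: The successive phases as $n=\kappa K$ grows.*

**Comparisons to prior art.** In every dimension, the factor $\sqrt d$ of Wang et al. can be replaced by a logarithm once $K\gtrsim L^4/\kappa$. Theorem 1 shows that this threshold is necessary up to logarithms. Their condition $\sqrt d\ge H$ also has a precise meaning: a factor $\widetilde O(\sqrt d)$ is achievable with only $\widetilde O(1/\kappa)$ trajectories exactly when $\sqrt d\gtrsim L$, up to logarithms and under the conditions of Theorem 1.

## 4 Raising the Price by Leveraging High Dimension

The factor $d^{5/4}$ in Theorem 2 comes from a union bound, so one might expect it to be removable. The next result shows that no factor polylogarithmic in $d$, $H$ and $K$ can replace it.

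**Theorem 3.** For every integer $k\ge1$ there are $c_k,C_k>0$ with the following property. If $H\ge8$, $\rho\le1/2$, $d\ge H^{C_k}$, $\kappa\le c/(dH^{21})$ and $n\ge1$, then
$$R\ge\frac{c_k}{\log^5H}\,\min\{L,A^2\}^{1-1/k}.$$

The proof is in Appendix D. Suppose there are many states whose values are ambiguous by an amount $g$. We arrange them into a ladder. Each rung is a factor supported on states of exactly equal optimal value, so it has zero variance and costs little in the benchmark. The learner cannot tell which states have equal value. A small shift on every rung then conceals a transfer of probability from the top of the ladder to the bottom. Many such transfers create states with ambiguity much larger than $g$, and we repeat this over $k$ levels.

## 5 Conclusion

We determined the price of variance adaptivity in bounded dimension, across sample sizes and uncertainty levels, and determined $R$ up to an arbitrarily small power in high dimension. Robustness lowers the price in the first case but essentially not in the second, beyond shortening the horizon to $L$. Three questions remain open: the exact price at intermediate dimensions, whether Theorem 3 holds for $\overline R$, and whether an efficient algorithm attains $\Psi$.

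## A Technical Lemmas

Symbols introduced within a proof are local to it.

### A.1 Proof of Lemma 1

A distribution is within TV distance $\rho$ of $\mu$ exactly when it equals $\nu+\rho\nu'$, where $0\le\nu\le\mu$ has mass $\gamma$ and $\nu'$ is a distribution. The smallest expectation of $f$ over the ball is therefore $\tau_\mu(f)+\rho\min f$. The largest is $\bar\tau_\mu(f)+\rho\max f$.

Since $\sum_i\phi_i=1$, the second terms contribute equally at all $(s,a)$. Backward induction in the robust Bellman equations gives
$$V_h^\pi=W_h^\pi+\rho\sum_{t>h}\min W_t^\pi,$$
and likewise for $V^\star$. This proves the first claim and (2). The same induction with a maximizing kernel and reward $\sum_i\phi_ib_{h,i}$ proves (3). ∎

### A.2 Preliminary facts

**(F1)** (Tropp, 2012.) Let $X_j\succeq0$ be independent $d\times d$ matrices with $\|X_j\|\le\beta$ and $\sum_j\mathbb EX_j=I$. Then $I/2\preceq\sum_jX_j\preceq2I$, except with probability $2de^{-1/(8\beta)}$.

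**(F2)** (Bousquet, 2002.) Take $m$ i.i.d. samples and a class of $[0,B]$-valued functions with second moments at most $v$. Let $Z$ be the supremum of the population mean minus the sample mean. Then $Z\le2\mathbb EZ+C(\sqrt{vt/m}+Bt/m)$, except with probability $e^{-t}$.

**(F3)** If $\Sigma\succeq\sum_jn_jx_jx_j^\top$ and $\mathbf 1_i=\sum_jc_jx_j$, then $\|\mathbf 1_i\|^2_{\Sigma^{-1}}\le\sum_jc_j^2/n_j$. This follows from the Cauchy–Schwarz inequality.

### A.3 Subsampling

**Lemma 2.** If $n\ge C\iota$, one can extract $\mathcal D_1,\dots,\mathcal D_H$ so that, up to TV error $\delta/2$, the following holds. Conditional on an auxiliary sample, all $2NH$ transitions are independent. Those in $\mathcal D_h$ have $(s,a)\sim\lambda_h$ and $s'\sim P_h^0(\cdot\mid s,a)$, where $\lambda_h\ge d_h^{\rm b}/2$.

*Proof.* **Step 1: the procedure.** Form three groups of $m=\lfloor K/3\rfloor$ trajectories: an auxiliary group, one for odd steps and one for even steps. For $h=1$, take $2N$ initial transitions from the odd group.

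For $h\ge2$, let $x_j=\phi(s^j_{h-1},a^j_{h-1})$, and let $\psi$ be the average of this feature over the auxiliary group. Start with a pool $\mathcal R$ containing the whole group assigned to $h$. Repeat the following $\lfloor m/2\rfloor$ times.

1. Find weights $w_j\in[0,1]$ with $|\mathcal R|^{-1}\sum_{\mathcal R}w_jx_j=\psi/2$.
2. Remove a uniformly random $j$ from $\mathcal R$, and keep its step-$h$ transition with probability $w_j$.

Output the first $2N$ kept transitions.

**Step 2: independence.** Condition on the other two groups, on this group's trajectories through $(s_{h-1},a_{h-1})$, and on the randomization for earlier steps. This fixes $\mathcal D_1,\dots,\mathcal D_{h-1}$.

Given also the previous rounds, each remaining $s_h^j$ has law $x_j^\top\mu_{h-1}$. A round therefore keeps a transition with probability $1/2$, and the kept state has law $\psi^\top\mu_{h-1}$. This law depends only on the auxiliary group.

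Consider an ideal procedure that uses fresh draws from the same law when the weights do not exist or too few transitions are kept. It has the claimed independence. It remains to bound the probability of these failures and to check $\lambda_h\ge d^{\rm b}_h/2$.

**Step 3: feasibility.** Each pool is an i.i.d. sample of size at least $m/2$, because the removed indices do not depend on the data. Write $w_j=(1+v_j)/2$ with $|v_j|\le1$. By separation, the weights exist if
$$|u^\top(\psi-\bar x_{\mathcal R})|\le|\mathcal R|^{-1}\sum_{\mathcal R}|u^\top x_j|\quad\text{for all }u.\tag{4}$$

Let $\Sigma=\mathbb Exx^\top$. Since $x$ lies in the simplex, every vector $y$ satisfies
$$|u^\top y|=|\mathbb E[(u^\top x)(x^\top\Sigma^{-1}y)]|\le\mathbb E|u^\top x|\cdot\|\Sigma^{-1}y\|_\infty.\tag{5}$$
Each coordinate of $\Sigma^{-1}x$ has absolute value and second moment at most $1/\kappa$. By Bernstein's inequality and (5), the left side of (4) is at most $\frac12\mathbb E|u^\top x|$ for all $u$, except with probability $4de^{-cn}$.

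For the right side, consider the functions $|u^\top x|$ with $\mathbb E|u^\top x|\le1$. By (5), their values and second moments are at most $1/\kappa$. Symmetrization with random signs $\varepsilon_j$, contraction, (5) and Bernstein's inequality give
$$\mathbb EZ\le2\,\mathbb E\Big\|\Sigma^{-1}|\mathcal R|^{-1}\sum_{\mathcal R}\varepsilon_jx_j\Big\|_\infty\le C\sqrt{\log(2d)/n}.$$
By (F2), the right side of (4) is at least $\frac12\mathbb E|u^\top x|$ for all $u$, except with probability $e^{-cn}$.

Finally, $\mathbb Ex_i\ge\kappa$. Chernoff bounds give $\psi\ge\mathbb Ex/2$ and at least $2N$ kept transitions, except with probability $(d+1)e^{-cn}$. The first inequality implies $\lambda_h\ge d_h^{\rm b}/2$. A union bound over rounds and steps finishes the proof. ∎

### A.4 One-step confidence bounds

**Lemma 3.** Let $\mathcal D_h$ have the ideal law of Lemma 2. Fix $f$ with values in $[0,L]$, and let $n\ge C\xi$. Except with probability $dKe^{-\xi}$, the matrix $\Lambda$ is invertible and, for all $i$ and $\alpha\in[0,L]$,
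$$|z_i(f,\alpha)-\mu_{h,i}(f\wedge\alpha)|\le\Gamma_i(f)\le C\sqrt\xi\min\Big\{\frac L{\sqrt n},\ \big(1+L(\xi/n)^{1/4}+\|f-W_{h+1}^\star\|_\infty\big)b_{h,i}\Big\}.$$

*Proof.* Let $S_0=N\mathbb E_{\lambda_h}\phi\phi^\top\succeq N\kappa I/2$. By (F1), $S_0/2\preceq\Lambda\preceq2S_0$. Hence $\eta\le C\sqrt{\xi/n}\le1/12$. Also $\|\phi\|_{\Lambda^{-1}}\le\eta/\sqrt\xi$ on the simplex.

Conditional on the features in $\mathcal I$, Hoeffding's inequality bounds the coordinate errors of $m_1$ and $m_2$ by $L\eta$ and $L^2\eta$. Therefore, at every $(s,a)$,
$$\mathrm{Var}f\le\widehat\sigma^2\le\mathrm{Var}f+6L^2\eta,\qquad3L^2\eta\le\widehat\sigma^2\le2L^2.$$

Condition on $\mathcal I$ and put $S=N\mathbb E_{\lambda_h}[\phi\phi^\top/\widehat\sigma^2]\succeq\Lambda/(4L^2)$. Then $\|\phi\|_{S^{-1}}^2/\widehat\sigma^2\le4\eta/(3\xi)\le1/(8\xi)$. So (F1) gives $\widehat\Sigma\succeq S/2\succeq\Lambda/(8L^2)$.

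This proves the first bound on $\Gamma_i$. The second follows from $\widehat\Sigma\succeq S/2$ and
$$\widehat\sigma^2\le\big(2+2\|f-W_{h+1}^\star\|_\infty^2+6L^2\eta\big)\max\{1,\mathrm{Var}W_{h+1}^\star\}.$$

Now condition also on the features in $\mathcal J$. Let $\beta=\|\mathbf 1_i\|_{\widehat\Sigma^{-1}}$ and $w_j=\mathbf 1_i^\top\widehat\Sigma^{-1}\phi_j/\widehat\sigma_j^2$. These weights satisfy
$$\sum_jw_j\phi_j=\mathbf 1_i,\qquad\sum_jw_j^2\widehat\sigma_j^2=\beta^2,\qquad|w_j|\le\frac\beta{L\sqrt\xi}.$$
Thus $z_i$ is unbiased. Truncation does not increase variance, so Bernstein's inequality bounds its error at a fixed $\alpha$ by $3\beta\sqrt\xi$, except with probability $2e^{-\xi}$.

The error is Lipschitz in $\alpha$ with constant $\sum_j|w_j|$. A grid of spacing $L/N$ therefore adds at most $\beta/\sqrt\xi$. The total failure probability is at most $(8d+2d(N+1))e^{-\xi}\le dKe^{-\xi}$. ∎

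## B Analysis for the Lower Bound: Theorem 1

**Step 1: constructing the instances.** Set
$$T=\lceil\min\{\sqrt n,L\}/8\rceil,\qquad p=\frac1{16L^2},\qquad\Delta=\frac1{200\sqrt n}.$$
Then $T\le\min\{\sqrt n,L\}$ and $T(p+\Delta)\le1/25$. Since $\gamma^T\ge4^{-\rho T}\ge1/4$, we have $(\gamma-p-\Delta)^T\ge1/5$. Since $2T+2\le3H/4$ and $\ell_1\ge L/2$, we have $\ell_h\ge L/8$ for $h\le2T+3$.

There are three states $u,v,z$, and $\zeta$ is uniform. Every action at $v$ has feature $\mathbf 1_4$, and every action at $z$ has feature $\mathbf 1_5$. State $u$ offers:

- two *arms* $\mathbf 1_1,\mathbf 1_2$ and a *coin* $\mathbf 1_3$;
- the mixtures $(\mathbf 1_1+\mathbf 1_3)/2$ and $(\mathbf 1_2+\mathbf 1_3)/2$;
- *fillers* $\mathbf 1_6,\dots,\mathbf 1_d$.

Coordinates 1–4 pay reward one and the others pay zero. Factor 5 is always $\delta_z$. The other factors depend on the type of the step. Write $B_y(q)=q\delta_y+(1-q)\delta_u$.

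| Step type | Arms | Fillers | Coin | Factor 4 |
|---|---|---|---|---|
| idle | $\delta_u$ | $\delta_u$ | $\delta_u$ | $\delta_v$ |
| split | $\delta_u$ | $\delta_u$ | $\delta_v$ | $\delta_u$ |
| swap | $\delta_v$ | $\delta_v$ | $\delta_v$ | $\delta_u$ |
| test$(y,q)$ | good: $B_y(q)$; bad: $B_y(q+\Delta)$ | $B_y(q+\Delta)$ | $B_y(1/2)$ | $\delta_v$ |

The good arm is chosen uniformly and independently at each test. We use two families, each followed by idle steps.

- **Family I:** $T$ steps of test$(z,p)$.
- **Family II:** a split, $T$ steps of test$(v,0)$, a swap, and $T$ steps of test$(z,p)$.

Put $\omega=192\kappa$. Outside tests, the behavior policy at $u$ gives each filler probability $\omega$ and divides the rest equally among the arms and the coin. At tests, it gives probability $\omega$ to each mixture, each filler and the coin. It gives each arm probability $\kappa(p+\Delta)$ at test$(z,p)$ and zero at test$(v,0)$. The remaining probability goes to a filler.

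**Step 2: verifying coverage.** Over $T$ tests, state $u$ loses at most a fraction $T(3\omega+p+\Delta)\le1/2$ of its mass. After the split, $u$ and $v$ have masses at least $1/3$ and $1/12$. Hence every state has behavior mass at least $1/24$ at every step. Moreover,
$$x_3^2+\tfrac14(x_1+x_3)^2+\tfrac14(x_2+x_3)^2\ge\tfrac18(x_1^2+x_2^2+x_3^2).$$
This covers coordinates 1–3 at tests. In all other cases each coordinate is sampled directly, so Assumption 1 holds.

**Step 3: bounding the benchmark.** We have $W_h^\star(z)=0$. During test$(z,p)$,
$$W_h^\star(v)=\ell_h,\qquad W_h^\star(u)=1+(\gamma-p)W_{h+1}^\star(u).$$
Consequently $W_h^\star(u)\ge L/40$ and $0<\ell_h-W_h^\star(u)\le TpL\le1$ there. In Family II, for $2\le h\le T+2$, it follows that $W_h^\star(u)=\ell_h$ and $0<\ell_h-W_h^\star(v)\le1$.

Every optimal policy thus avoids fillers, uses an arm at the split, and uses the good arm at each test. In Family II it never visits $u$ during test$(z,p)$ under $P^0$. Under any $P\in\mathcal P^\rho$, it is at $u$ at each such step with probability at most $(2T+2)\rho\le4T\rho$.

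The relevant coefficients satisfy the following bounds.

- Coordinates 4 and 5 at all steps, and coordinates 1–3 outside tests, are deterministic and are sampled with constant probability. So $b_{h,i}\le C/\sqrt K$.
- At test$(v,0)$ all conditional variances are at most one. So $b_{h,i}\le1/\sqrt n$.
- At test$(z,p)$ the good arm has variance at most $pL^2\le1$. By (F3), its coefficient is at most $\sqrt{24/(n(p+\Delta))}\le CL/(A\sqrt n)$.

The hypotheses give $H/\sqrt K\le\min\{1,L/\sqrt n\}\le8T/\sqrt n$. Using also $A\le2L$,
$$\overline\Phi_{\rm I}\le\frac{CTL}{A\sqrt n},\qquad\overline\Phi_{\rm II}\le C\Big(\frac T{\sqrt n}+\frac{\rho T^2L}{A\sqrt n}\Big).\tag{6}$$

**Step 4: bounding the gap.** Fix $\pi$ and let $E_h=W_h^\star-W_h^\pi$. Let $e_h$ be the probability that $\pi_h$ does not play the good arm at $u$. Let $\bar e_z$ and $\bar e_v$ be its averages over the two kinds of tests.

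At test$(z,p)$, every other action reaches $z$ with probability at least $p+\Delta$. Hence
$$E_h(u)\ge\Delta e_hW_{h+1}^\star(u)+(\gamma-p-\Delta)E_{h+1}(u).$$
At the first such test, this gives $E_h(u)\ge LT\Delta\bar e_z/200$.

At test$(v,0)$, let $q_h\in[\Delta e_h,1/2]$ be the nominal probability that $\pi$ moves from $u$ to $v$. Then
$$E_h(v)=\gamma E_{h+1}(v),\qquad E_h(u)\ge q_hE_{h+1}(v)+(\gamma-q_h)E_{h+1}(u).$$
By induction,
$$E_2(u)\ge E_2(v)\Big(1-\prod_{h=2}^{T+1}(1-q_h/\gamma)\Big)\ge\tfrac12E_2(v)\,T\Delta\bar e_v.$$
Also $E_2(v)=\gamma^{T+1}E_{T+3}(u)$ and $E_1(v)=\gamma E_2(u)$. By (2),
$$\mathrm{SubOpt}_{\rm I}(\pi)\ge\frac{cLT}{\sqrt n}\bar e_z,\qquad\mathrm{SubOpt}_{\rm II}(\pi)\ge\frac{cLT^2}n\bar e_v\bar e_z.\tag{7}$$

**Step 5: testing.** Select one or two test steps and fix the good arms elsewhere. Compare each resulting instance with a reference in which both arms are bad at the selected steps.

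Only the good arm and its mixture change. Bounding KL divergence by $\chi^2$ divergence, each selected step contributes at most
$$K\omega\frac{(\Delta/2)^2}{3/16}+\frac{n\Delta^2}{1-p-\Delta}\le258n\Delta^2.$$
By the chain rule and Pinsker's inequality, each data law is within TV distance $1/8$ of the reference.

For any policy, the two possible values of $e_h$ sum to at least one. Averaging over instances gives $\mathbb Ee_h\ge3/8$, and $\mathbb E[e_he_{h'}]\ge1/8$ for $h\ne h'$. Thus $\bar e_z$ in Family I and $\bar e_v\bar e_z$ in Family II are each at least $1/16$ with probability at least $1/16>0.05$. The same holds for some fixed instance in each family.

**Step 6: finishing up.** Combining (6) and (7),
$$\overline R\ge c\max\Big\{A,\ \min\Big\{L,\frac{L^2}{\sqrt n},\frac A{\rho\sqrt n}\Big\}\Big\}\ge c\Psi.$$
The last inequality uses $\max\{A,L^2/\sqrt n\}\ge A^2/4$. ∎

## C Analysis for the Algorithms: Theorem 2

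Work with the ideal datasets of Lemma 2. The functions used at step $h$ are then independent of $\mathcal D_h$. Rule 1 uses one function per step, and Rule 2 uses at most $e^{(d+1)\iota}$. Lemma 3 therefore holds for all of them, except with probability $\delta/4$.

On this event, both rules give $q_{h,i}\le\tau_{h,i}(\widehat W_{h+1})$. For Rule 1 this follows from (1), and for Rule 2 from the feasibility of $\mu_{h,i}$. By induction, $\widehat W\le W^{\widehat\pi}\le W^\star$. Put $E_h=W_h^\star-\widehat W_h$. It dominates $W_h^\star-W_h^{\widehat\pi}$ in (2).

**Step 1: Rule 1.** Write $\Gamma_{h,i}=\Gamma_i(\widehat W_{h+1})$. Since $q_{h,i}\ge\tau_{h,i}(\widehat W_{h+1})-2\Gamma_{h,i}$,
$$E_h(s)\le\sum_i\phi_i(s,\pi_h^\star(s))\big[2\Gamma_{h,i}+\bar\tau_{h,i}(E_{h+1})\big].\tag{8}$$
The first bound in Lemma 3 gives $\|E_h\|_\infty\le\min\{L,CL^2\sqrt{\iota/n}\}$. The second then gives $\Gamma_{h,i}\le Mb_{h,i}$ with $M=C\iota\min\{L,A^2\}$. Returning to (8), we get $E_h\le2MG_h$. Equations (2) and (3) prove the claim.

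**Step 2: Rule 2.** Let $M=C\xi^{3/4}A$ and $u=C\sqrt{\xi/n}$. Define $x_{H+1}=0$ and
$$x_h=\gamma x_{h+1}+uM\|G_{h+1}\|_\infty.$$
We prove $E_h\le MG_h+x_h$ by backward induction.

Choose $f\in\mathcal F$ with $0\le W_{h+1}^\star-f\le\epsilon$, by rounding down the coefficient vector of $W^\star_{h+1}$. Let $\nu$ attain $q_{h,i}$. Both $\nu$ and $\mu_{h,i}$ satisfy the constraints for $f$. By (1),
$$\tau_{h,i}(W_{h+1}^\star)-q_{h,i}\le2\Gamma_i(f)+\epsilon+\bar\tau_\nu(E_{h+1}).$$

Let $E'=\epsilon\lceil(f-\widehat W_{h+1})_+/\epsilon\rceil$, so that $\|E'-E_{h+1}\|_\infty\le\epsilon$. For $t\ge0$, each nonempty set $\{E'>t\}$ is represented in $\mathcal F'$. Lemma 3 therefore gives
$$\nu(E'>t)\le\mu_{h,i}(E'>t)+u.$$

The induction hypothesis gives $E'\le MG_{h+1}+x_{h+1}+\epsilon$. In the integral (1) for $\bar\tau_\nu(E')$, bound the integrand by $\gamma$ for $t\le x_{h+1}+\epsilon$. Use the last display on the remaining interval, whose length is at most $M\|G_{h+1}\|_\infty$. This yields
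$$\bar\tau_\nu(E')\le\gamma(x_{h+1}+\epsilon)+M\bar\tau_{h,i}(G_{h+1})+uM\|G_{h+1}\|_\infty.$$

Since $b_{h,i}\ge K^{-1/2}=\epsilon$, Lemma 3 also gives $2\Gamma_i(f)+3\epsilon\le Mb_{h,i}$. Averaging over $i$ with weights $\phi_i(s,\pi_h^\star(s))$ completes the induction.

**Step 3: finishing up.** Summing the recursion for $x_h$ and using (3),
$$x_1+\rho\sum_{h\ge2}x_h=uM\sum_{h\ge2}\|G_h\|_\infty\le uM\Phi/\rho.$$
By (2), Rule 2 has gap at most $M(1+u/\rho)\Phi$, as claimed.

If $C\iota\le n<Cd\iota$, then $L\le C(d\iota)^{1/4}\Psi$, so Rule 1 already gives the stated bound on $R$. Otherwise, use the rule with the better guarantee. ∎

## D Analysis for High Dimension: Theorem 3

If $n>L^4$, or if $L$ is bounded in terms of $k$, the claim follows from Theorem 1. So assume that $n\le L^4$ and that $L$, hence $H$, is large in terms of $k$. Set
$$D=\min\{L,L^2/\sqrt n\},\qquad\beta=D^{1/k},\qquad T=\lceil\min\{\sqrt n,L/(4k)\}\rceil.$$
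Then $\min\{L,A^2\}\le4D$ and $D/(4k)\le TL/\sqrt n\le2D$.

Let $M=\lceil C'_k\log H\rceil\le H$, with $C_k'$ chosen in Step 4. For levels $m=1,\dots,k$, put
$$n_m=n\beta^{2(k-m)}\le H^4,\qquad\Delta_m=\frac1{5\sqrt{Mn_m}}.$$
In particular, $T\Delta_m\le1/4$. Define $Q_k=2$ and $Q_{m-1}=2H(H^{25}Q_m)^2$.

### D.1 Constructing the instances

**Time and rewards.** Phases $k,k-1,\dots,1$ occur in that order. Each has $T$ steps and is preceded by one idle step. Put $t_0=k(T+1)+1\le L/2$.

Two coordinates, *zero* and *one*, always lead to states $[0]$ and $[1]$, respectively. The only reward is one unit on coordinate *one* at steps $h\ge t_0$. For each of the finitely many $y\in[0,1]$ used below, including 0 and 1, state $[y]$ has an action with feature $y\mathbf 1_{\rm one}+(1-y)\mathbf 1_{\rm zero}$. Every state also has a *quit* action with feature $\mathbf 1_{\rm zero}$. Unspecified actions duplicate it.

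For $h\le t_0$, let $U_h=\gamma^{t_0-h}\ell_{t_0}\in[L/8,L]$. Call $W_h^\star(s)/U_h$ the *normalized value* of $s$. It is at most one, and it equals $y$ at $[y]$.

**Chains and coins.** Level $m$ has $Q_m$ states called *chains*. A uniformly random half of them receive label $\omega=1$ and the rest receive label $0$, independently across levels.

Each chain $s$ offers $M^2$ actions called *coins*, each with its own coordinate. Outside phase $m$, their factors equal $\delta_s$. At each step of phase $m$, each coin independently receives a parameter
$$x=\cos\big((2j+1-\omega(s))\pi/M\big),\qquad j\text{ uniform on }\{0,\dots,M-1\}.$$
Its factor at that step is
$$\rho\delta_{[1]}+\gamma\big[(1-2\Delta_m)\delta_s+\Delta_m(1+x)\delta_{[y_m^+]}+\Delta_m(1-x)\delta_{[y_m^-]}\big].\tag{9}$$
Here $y_1^-=0$ and $y_1^+=1$. The later endpoints are defined below and satisfy $y_m^+-y_m^-\ge1/4$.

The two laws of $x$ have the same moments of degree less than $M$, because their angles are equally spaced. Their largest support points are $x_1=1$ and $x_0=\cos(\pi/M)$. Define the deterministic numbers
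$$w_{m,\omega}=\Delta_m\big[y_m^++y_m^-+x_\omega(y_m^+-y_m^-)\big]\sum_{t=0}^{T-1}(1-2\Delta_m)^t,\qquad g_m=\frac{w_{m,1}-w_{m,0}}2.$$
We have $w_{m,\omega}\in[0,1]$. Since $1-\cos(\pi/M)\ge2/M^2$,
$$\frac{T\Delta_m}{8M^2}\le g_m\le\frac14.\tag{10}$$

**Ladders.** For $m\ge2$, write $g=g_{m-1}$, $J=\lfloor1/(2g)\rfloor$ and $a_j=w_{m-1,0}/2+jg$. Set $y_m^-=a_0$ and $y_m^+=a_J$. Their difference is $Jg\ge1/4$.

For each $1\le j\le J$ and each level-$(m-1)$ chain $s$, add a state $(j,s)$ with an action of feature
$$\tfrac12\mathbf 1_{\text{first coin of }s}+(j-1)g\,\mathbf 1_{\rm one}+\big(\tfrac12-(j-1)g\big)\mathbf 1_{\rm zero}.$$
Let $F_j^\omega$ be uniform on the states $(j,s)$ whose chain has label $\omega$. Put $F_0^1=\delta_{[a_0]}$ and $F_{J+1}^0=\delta_{[a_J]}$.

Each level-$m$ coin has $J+1$ further coordinates, called *rungs*. At a step where the coin has parameter $x$, rung $j\in\{0,\dots,J\}$ has factor
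$$(\tfrac12+\eta x)F_j^1+(\tfrac12-\eta x)F_{j+1}^0,\qquad\eta=\frac{\gamma\Delta_m}{\sqrt{J+1}}.\tag{11}$$

At every level, each coin also has a *mask* coordinate, whose factor in phase $m$ is uniform on $\{[y_m^-],[y_m^+]\}$. Outside their phase, rungs and masks lead to $[0]$.

**Initial states and data.** The initial distribution is uniform on two states, *start* and *lab*. Start offers the first coin of each of the two level-$k$ chains. Lab has a waiting action whose own coordinate leads back to lab.

By (10), $J+1\le1/g\le H^5$, so the construction uses at most $H^{C_k}$ coordinates. Any remaining coordinates lead to $[0]$.

The behavior policy quits everywhere except at lab. There it either waits or plays an *experiment*. At each step, it chooses probabilities that give the following expected counts over the $K$ trajectories. A coordinate is *active* during its level's phase.

| Experiment | Feature | Expected count |
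|---|---|---|
| masked active coin | $(\mathbf 1_{\rm coin}+\mathbf 1_{\rm mask})/2$ | $8n_m$ |
| active rung | $\mathbf 1_{\rm rung}$ | $n_m$ |
| link of an active coin, $m\ge2$ | $\varepsilon\mathbf 1_{\rm coin}+\frac{1-\varepsilon}{J+1}\sum_j\mathbf 1_{{\rm rung}\ j}$ | $H^{20}$ |
| each coordinate other than active coins, active rungs and waiting | its basis vector | $H^{20}$ |

Here $\varepsilon/(1-\varepsilon)=(J+1)^{-3/2}$, so $1/\varepsilon\le H^8$.

The counts total at most $2dH^{21}\le K/4$. Such a policy therefore exists, and the waiting action has occupancy at least $1/4$ at every step. Assumption 1 follows from $2n_m(a+b)^2+H^{20}b^2\ge n(a^2+b^2)$, applied to each coin and its mask.

### D.2 Proof of Theorem 3

**Step 1: computing values.** Call an instance *regular* if, for every chain $s$ and every step of its phase, some coin has parameter $x_{\omega(s)}$. Each of these requirements fails with probability at most $(1-1/M)^{M^2}\le e^{-M}$.

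State $[1]$ has maximal value, so the operator $\tau$ discards the first term of (9). On a regular instance, a level-$m$ chain therefore has normalized value $w_{m,\omega}$ up to and including the first step of its phase.

Because of the idle step between phases, state $(j,s)$ has normalized value $a_{j-1+\omega(s)}$ after every step of phase $m$. All states in the support of rung $j$ then have normalized value $a_j$. So **every rung has zero variance under $V^\star$**.

**Step 2: bounding the benchmark.** On a regular instance, (F3) gives $b_{h,i}\le1/\sqrt{n_m}$ for active rungs. For coordinates other than active rungs and coins, it gives $b_{h,i}\le1/H$. Active level-one coins have $b_{h,i}\le CL/\sqrt{n_1}$, and $TL/\sqrt{n_1}\le2\beta$.

For $m\ge2$, we have
$$\mathbf 1_{\rm coin}=\varepsilon^{-1}\phi_{\rm link}-\sqrt{J+1}\sum_j\mathbf 1_{{\rm rung}\ j}.$$
Hence (F3) gives
$$b_{h,\rm coin}^2\le\frac{L^2}{\varepsilon^2H^{20}}+\frac{(J+1)^2}{n_m}.$$
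By (10), $J+1\le40M^{5/2}\sqrt{n_{m-1}}/T$. Thus $Tb_{h,\rm coin}\le1+40M^{5/2}\beta$, and
$$\Phi\le\sum_h\max_ib_{h,i}\le CkM^{5/2}\beta.\tag{12}$$

**Step 3: hiding the labels.** The schedule of which trajectory plays which experiment does not depend on the hidden parameters. Only the outcomes of masked coins, rungs and links do.

For each such experiment and step, give the learner $\lfloor M\cdot\text{expected count}\rfloor$ independent outcomes. By a Chernoff bound, the actual count exceeds this allowance with probability at most $2^{-M}$. When no allowance is exceeded, these outcomes suffice to simulate the dataset.

Let $X_m$ collect the outcomes at level $m$. It has at most $H^{25}Q_m$ entries. We claim that there is a fixed law within TV distance $2m/H$ of the law of $(X_1,\dots,X_m)$, conditional on any labeling of level $m$.

We argue by induction on $m$. Given the level-$(m-1)$ labels, $(X_1,\dots,X_{m-1})$ is independent of $X_m$ and of the level-$m$ labels. By the induction hypothesis, we may replace it by an independent draw from a fixed law, at cost $2(m-1)/H$. Two more replacements remain. For $m=1$ only the second is needed.

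*Removing the level-$(m-1)$ labels.* These labels now affect only the chain names $s$ in outcomes $(j,s)$. Fix the label class from which each name is drawn. Some name repeats with probability at most $(H^{25}Q_m)^2/Q_{m-1}=1/(2H)$. Without repeats, symmetry makes the names a uniform sequence of distinct chains. We may therefore replace them by independent uniform names, at cost $1/H$.

After this replacement, $F_j^0=F_j^1$ for $1\le j\le J$. The terms containing $x$ in the sum of (11) over $j$ telescope to $\eta x(\delta_{[y_m^-]}-\delta_{[y_m^+]})$. Since $(1-\varepsilon)\eta/(J+1)=\varepsilon\gamma\Delta_m$, they cancel the coin's contribution to the link. The link outcomes no longer depend on $x$.

*Removing the level-$m$ labels.* Fix one coin and one step. Each remaining outcome has a law $p_0+x\dot p$ that is affine in $x$. Put $I=\sum_s\dot p(s)^2/p_0(s)$. Then $I\le2\Delta_m^2$ for a masked coin and $I=4\eta^2$ for a rung. Over all outcomes $t$ of this coin and step,
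$$\sum_tI_t\le20Mn_m\Delta_m^2\le1.$$

Let $\mathcal L_x$ be their joint likelihood ratio relative to $x=0$. Then
$$\mathbb E_0[\mathcal L_x\mathcal L_{x'}]=\prod_t(1+I_txx')=\sum_je_j(xx')^j,\qquad0\le e_j\le1/j!.$$
The two priors on $x$ have equal moments below degree $M$. Hence the squared $L_2$ distance between the two mixed likelihood ratios is at most $4\sum_{j\ge M}1/j!$. Their TV distance is at most $\sqrt{2/M!}\le2^{-M}$.

Different coins and steps are now independent given the labels. Replacing every prior by the label-zero prior costs at most $Q_mTM^22^{-M}$. This is at most $1/H$ by the choice in Step 4, which proves the claim.

**Step 4: finishing up.** The numbers of chains, coins and informative experiments are at most $H^{O_k(1)}$, with an exponent that does not depend on $C_k'$. Choose $C_k'$ so that each of the following is at most $1/H$: the last replacement cost at each level, the probability of an irregular instance, and the probability that some allowance is exceeded.

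By Step 3, the data under the two labelings of level $k$ are each within TV distance $(2k+1)/H$ of one law. A policy cannot put weight greater than $1/2$ on both top-level chains. So, with probability at least $1/4$, the instance is regular and $\widehat\pi_1$ puts weight at most $1/2$ on the label-one chain at start. Some fixed regular instance thus has this failure probability as well.

On this event, (2) and (10) give
$$\mathrm{SubOpt}(\widehat\pi)\ge\tfrac12\cdot\tfrac12\cdot2g_kU_1\ge\frac{cLT}{M^{5/2}\sqrt n}\ge\frac{cD}{kM^{5/2}}.$$
Dividing by (12) yields $R\ge c_kD^{1-1/k}/\log^5H$. ∎
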